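# How much of the data must be read to sample a max-structured potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entries of a matrix $A\in\mathbb R^{n\times d}$ must be read to sample from $\pi(x)\propto\exp(-\frac12\|x\|^2-\max_i\phi_i(\langle a_i,x\rangle))$. The $a_i$ are the rows of $A$, the $\phi_i$ are known, convex and 1-Lipschitz, and $|A_{ij}|\le\lambda/\sqrt d$. Let $\lambda=n^{\gamma+o(1)}$ with $0<\gamma<1$, and let the total variation error be $\mathcal E=n^{-\zeta+o(1)}$. For $d\ge\lambda\log n$, we prove that every sampler must read a fraction $(1-\mathcal E)\Psi(\frac{\gamma+\zeta}{1+\zeta})-o(1)$ of the entries in expectation, where $\Psi$ is an explicit positive function. For $d\ge n^{30+8\zeta}$, a sampler with unrestricted computation attains this constant on every instance. In contrast, the mode of such a wide instance can be located from a polynomially small fraction when $\gamma<1/2$. For affine pieces we also give an efficient sampler that uses one matrix–vector product and $(n+d)\,\mathrm{poly}(\lambda,\log n,1/\mathcal E)$ further operations.

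## I. Introduction

Bayesian inference rests on drawing samples from a density $\pi\propto\exp(-s)$. When $s$ is built from a large data set, much of the cost lies in accessing the data. We ask how much access is unavoidable for the non-smooth potentials

$$s(x)=\tfrac12\|x\|^2+\phi(Ax),\qquad \phi(y)=\max_{1\le i\le n}\phi_i(y_i).\tag{1}$$

This is the finite max-structure of Fan, Yuan, Liang and Chen [1], with a Gaussian prior and generalized linear pieces. The choice $\phi_i(u)=|u-b_i|$ is their synthetic example, up to scaling. Using Nesterov smoothing [2], they sample that example to Wasserstein accuracy $\mathcal E$ in $\widetilde O(\lambda^{7/3}d^{1/3}\mathcal E^{-5/3})$ iterations, where $\lambda$ bounds the row norms. Each iteration multiplies by $A$ and by $A^\top$.

In optimization, such products can be avoided altogether. Randomized methods for the max-structure inspect only a few rows and columns [3, 4]. We show that sampling has no analogue of these methods. For small polynomial $\lambda$ and $1/\mathcal E$, the cost in [1] can be brought down to one product, but not below a constant fraction of one.

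The fraction is described by the increasing continuous function $\Psi:(0,1)\to(0,1)$ given by

$$\Psi(\theta)=\mathbb P(N^2>q),\quad\text{where } N\sim\mathcal N(0,1)\text{ and } \mathbb E[N^2\mathbf 1\{N^2>q\}]=\theta.\tag{2}$$

Thus $\Psi(\theta)$ is the smallest fraction of the coordinates of a long Gaussian vector that carries a fraction $\theta$ of its squared norm.

The mechanism is simplest for $\phi_i=|\cdot|$. The target forces all $n$ values $|\langle a_i,x\rangle|/\lambda$ below roughly $\sqrt{2\log(n/\lambda)}$. If the entries read in a row account for a fraction $\theta$ of $\|x\|^2$, the unread entries add noise of variance $1-\theta$. Keeping all $n$ noise terms below the threshold, with failure probability $\mathcal E$, requires

$$\theta\ge\frac{\log(\lambda/\mathcal E)}{\log(n/\mathcal E)}-o(1).$$

The harder part is to show that this much also suffices when the rows are arbitrarily correlated.

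**Related works.** Black-box samplers handle (1) with $\widetilde O(\lambda^2)$ evaluations of the potential [6, 7]. Recent smooth samplers [8, 9] can be applied to the smoothed potential of [1], and their guarantees also involve polynomially many products. If the maximum in (1) is replaced by an average, $\widetilde O(\lambda^2)$ rows suffice [6].

The lower bounds of [10, 11] count gradient queries and do not charge for data access within a query. Johndrow, Pillai and Smith [12] prove limitations of subsampling for classes of Markov chains. Component-query lower bounds for *minimizing* a finite maximum appear in [13, 14]. We know of no earlier entry-query bound for sampling from (1).

Several ingredients are borrowed:

- Discarding rows from partial inner products is used in maximum inner product search [15].
- Keeping the prior in uninformed directions is the idea of likelihood-informed dimension reduction [16].
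- Lemma 1 combines pinning [17] with ridge leverage sampling [18], and Lemma 3 is a multiplicative form of Lindeberg's method.
- The one-product sampler follows the Kim–Milman flow [19]. It corrects an exact product by sampled differences, as in [5].

Our contributions, all for entries bounded by $\lambda/\sqrt d$, are as follows.

i) We prove a lower bound of order $nd$, with an explicit constant, for all adaptive samplers when $\lambda=n^{\gamma+o(1)}$, $0<\gamma<1$ and $d\ge\lambda\log n$. It holds for the example of [1] with a random sign matrix.

ii) We match the constant in total variation when $d$ exceeds a fixed power of $n$ and computation is free. In this regime, sampling needs polynomially more data than locating the mode if $\gamma<1/2$, and less if $\gamma>1/2$.

iii) For affine pieces and all $n,d$, we give an efficient sampler with one full product.

## II. Background

We write $\mathcal N$ for the standard Gaussian measure, $\Phi$ for its one-dimensional distribution function, and $\bar\Phi=1-\Phi$. The norm $\|\cdot\|$ is Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. We put $K=AA^\top$ and normalize $\phi(0)=0$.

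### A. Entry queries

An algorithm knows $n,d,\lambda$ and the convex 1-Lipschitz functions $\phi_i$. It reads entries of $A$ adaptively, and its cost is the expected number of entries read. We assume

$$|A_{ij}|\le\lambda/\sqrt d.\tag{3}$$

This excludes the trivial obstruction of one large entry hidden in a zero matrix.

Except in Proposition 3, we let $n\to\infty$ with fixed $0<\gamma<1$ and $\zeta\ge0$, and we put

$$\lambda=n^{\gamma+o(1)},\qquad \mathcal E=n^{-\zeta+o(1)}\in(0,1),\qquad \theta=\frac{\gamma+\zeta}{1+\zeta}.\tag{4}$$

Note that $(1-\gamma)/(1-\theta)=1+\zeta$. All asymptotic estimates are uniform in $A$ and $\phi$.

### B. Probabilistic inequalities

**(F1)** Šidák's inequality [20]. For unit vectors $u_1,\dots,u_n$,
$$\mathcal N\big(\max_i|\langle u_i,x\rangle|\le\tau\big)\ge(1-2\bar\Phi(\tau))^n.$$

**(F2)** The geometric Brascamp–Lieb inequality [21]. If unit vectors satisfy $\sum_i u_iu_i^\top\preceq\Delta I$, then for intervals $I_i$,
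$$\mathcal N\big(\langle u_i,x\rangle\in I_i\text{ for all }i\big)\le\prod_i\mathcal N(I_i)^{1/\Delta}.$$

**(F3)** Gaussian isoperimetry [22]. If $\mathcal N(C)=\Phi(\alpha)$, the points of $C$ within distance 1 of its complement have mass at least $\Phi(\alpha)-\Phi(\alpha-1)$. By log-concavity of $\Phi$ and comparison with $\alpha=0$, this is at least $\frac12\min\{\mathcal N(C),1-\mathcal N(C)\}$.

**(F4)** Concentration [22]. Under a law with log-concave density relative to $\mathcal N$, a 1-Lipschitz function has variance at most 1. It deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2}$.

**(F5)** Kolmogorov's lower bound [23, Lemma 8.1]. Let $X$ have variance $\sigma^2$ and be a sum of independent centered terms bounded by $b$. If $\tau/\sigma\to\infty$ and $\tau b/\sigma^2\to0$, then $\mathbb P(X>\tau)\ge\exp(-(1+o(1))\tau^2/2\sigma^2)$.

**(F6)** Matrix Bernstein [24]. Let $w_i\in\mathbb R^n$ satisfy $\sum_iw_iw_i^\top\preceq I$ and $\|w_i\|^2\le1/\Delta$. Put each index in $L$ independently with probability $\rho$. Then
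$$\Big\|\rho^{-1}\sum_{i\in L}w_iw_i^\top-\sum_iw_iw_i^\top\Big\|\le\tfrac12$$
except with probability $2ne^{-c\rho\Delta}$, where $c>0$ is absolute.

## III. Sampling from part of the matrix

Section III-A gives the sampler that attains the lower bound. It plans its reading in a Gaussian model, whose error is bounded in Section III-B. Proofs are deferred to the Appendix.

### A. Problem setup and algorithm

Fix $\vartheta\in(\theta,1)$. Let $p=\Psi(\vartheta)$, let $q$ be the corresponding threshold in (2), and let $\delta=\mathcal E/n$. For independent standard Gaussian vectors $x,\eta^1,\eta^2$, define

$$J=\{j:x_j^2>q\},\qquad y^1=A_Jx_J+\delta\sqrt\vartheta\,\eta^1,\qquad y^2=A_{J^c}x_{J^c}+\delta\sqrt{1-\vartheta}\,\eta^2,$$

where $A_J$ consists of the columns in $J$. Write $y=(y^1,y^2)$. Let $P$ be the law of $(x,y)$ and $P_J$ its conditional law given $J$. We use the same symbols for their $y$-marginals.

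Given a covariance matrix $\Sigma$, the Gaussian model for $y$ is
$$Q=\mathcal N(0,\vartheta\Sigma)\otimes\mathcal N(0,(1-\vartheta)\Sigma).$$
We represent the maximum through a level $t\in\mathbb R$ by setting

$$C_t=\{y:\phi(y^1+y^2)\le t\},\qquad \nu(dt,dy)=Z^{-1}e^{-t}\mathbf 1_{C_t}(y)\,dt\,Q(dy),$$

where $Z$ makes $\nu$ a probability measure. The first lemma removes strong correlations among the rows.

**Lemma 1.** Let $b_1,\dots,b_n\in\mathbb R^n$ have Gram matrix $\Sigma$, with $\Sigma\succeq n^{-C}I$ and $\Sigma_{ii}\le n^C$ for a fixed $C$. There are sets $S_0\subset S_1\subset[n]$ with $|S_1|=o(n)$ such that

$$\sum_{i\notin S_1}u_iu_i^\top\preceq4(\log n)^5I.$$

Here $u_i$ is the normalized projection of $b_i$ onto $E^\perp$, and $E=\mathrm{span}\{b_i:i\in S_0\}$.

The next lemma is the main step. It says that $y^1$ and a few coordinates of $y^2$ almost decide membership in $C_t$.

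**Lemma 2.** Suppose $\Sigma\succeq\delta^2I$ and $\Sigma_{ii}\le2\lambda^2$. There are a measurable rule $S(t,y)\subset[n]$ and sets $\Gamma_t\subset\mathbb R^{2n}$ with these properties.

1. Changing the coordinates of $y^2$ outside $S(t,y)$ changes neither $S(t,y)$ nor membership of $y$ in $\Gamma_t$.
2. $\mathbb E_\nu|S|=o(n)$.
3. $\int e^{-t}Q(\Gamma_t\triangle C_t)\,dt=o(\mathcal E)Z$.

**Algorithm 1** (columns first, then rows).

1. Put each column in $J$ independently with probability $p$, and read these columns.
2. Set $\widehat K=A_JA_J^\top/p$ and $\Sigma=\widehat K+\delta^2I$. If some $\Sigma_{ii}>2\lambda^2$, output 0.
3. Draw $(t,y)$ from the law proportional to $e^{-t}\mathbf 1\{t\ge-n^3\}\mathbf 1_{\Gamma_t}(y)\,dt\,Q(dy)$.
4. Read the rows in $S=S(t,y)$.
5. Output $x\sim P_J(\,\cdot\mid y^1,y^2_S)$.

The conditional law in step 5 depends only on entries that have been read.

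### B. Distance between $P_J$ and $Q$

Since $Z$ can be exponentially small, we need a comparison with relative error. Call $J$ *good* if $\|\widehat K-K\|_{\max}\le n^{-11-4\zeta}$.

**Lemma 3.** Assume (3) and $d\ge n^{30+8\zeta}$. For large $n$, the set $J$ is good with probability at least $1-e^{-n^3}$. For good $J$, and for $\Sigma$ equal to either $K+\delta^2I$ or $\widehat K+\delta^2I$, the variation measure of $P_J-Q$ satisfies

$$|P_J-Q|(B)\le\delta\big(Q(B)+e^{-n^4}\big)\qquad\text{for all Borel }B\subset\mathbb R^{2n}.$$

## IV. Complexity analysis

The hard instances have entries of equal magnitude. Free access to row norms, or to indices sampled by magnitude, would therefore not help.

**Proposition 1 (lower bound).** Assume (4) and $d\ge\lambda\log n$. Let $\phi_i=|\cdot|$, and let $A$ have independent uniform entries $\pm\lambda/\sqrt d$. Suppose an algorithm has total variation error at most $\mathcal E$ for every such matrix. Then its cost, averaged over $A$, is at least

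$$\big((1-\mathcal E)\Psi(\theta)-o(1)\big)\,nd.$$

If it instead has $W_2$ error $O(1)$, its cost is at least $(\Psi(\gamma)-o(1))\,nd$.

**Proposition 2 (matching upper bound).** Assume (4) and $d\ge n^{30+8\zeta}$. There is an algorithm, with unrestricted computation, that has total variation error at most $\mathcal E$ on every instance satisfying (3) and has cost at most

$$\big((1-\mathcal E)\Psi(\theta)+o(1)\big)\,nd.$$

The factor $1-\mathcal E$ appears because an algorithm may give up with probability almost $\mathcal E$.

We next bound running time. Real arithmetic, elementary functions and scalar random draws have unit cost.

**Proposition 3 (one product).** Let $n\ge2$, $d\ge1$, $\lambda\ge1$ and $\mathcal E\in(0,1)$. Assume (3), and let $\phi_i(u)=u-b_i$ or $\phi_i(u)=|u-b_i|$. One can sample $\pi$ to total variation error $\mathcal E$ using one product $A\xi$ and $(n+d)\,\mathrm{poly}(\lambda,\log n,1/\mathcal E)$ further operations.

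When $d\ge n$ and $\gamma,\zeta$ are below a small absolute constant, the further operations number $o(nd)$. For $\mathcal E\le1/2$, Propositions 1 and 3 then show that the optimal running time is $\Theta(nd)$.

Finally we compare with optimization. Say that an algorithm *locates the mode* if, with probability $1-o(1)$, it outputs a point within distance 1 of $\arg\min s$. The first part below is in the spirit of [4].

**Proposition 4.** Assume (3) and (4).

1. The mode can be located by reading $O(\lambda^2\log n)$ rows and $O(\lambda^4\log^2n)$ columns.
2. If $\gamma>1/2$ and $d\ge n^5$, locating the mode has worst-case cost $(1-o(1))\,nd$.

## V. Examples

### A. The square synthetic example

Take the example of [1] with $d=n$, entries satisfying (3), constant accuracy and small $\gamma>0$. The method of [1] is guaranteed to finish in $n^{7/3+7\gamma/3+o(1)}$ operations. Proposition 3 reaches constant total variation error in $O(n^2)$ operations. Proposition 1 shows that $\Omega(n^2)$ are necessary in either metric. The mode can be located from $n^{1+4\gamma+o(1)}$ entries.

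### B. Wide matrices

Take $d\ge n^{30}$ and $\mathcal E=1/\log n$. Evaluating (2) gives the following limits for the optimal fraction of entries read.

| $\gamma$ | 0.1 | 0.25 | 0.75 | 0.9 |
|---|---|---|---|---|
| Drawing a sample | 0.012 | 0.043 | 0.27 | 0.44 |
| Locating the mode | 0 | 0 | 1 | 1 |

## VI. Conclusion

For the potentials (1) in the regime (4) with $d\ge\lambda\log n$, an accurate sampler must read a constant fraction of the data. We determined this fraction exactly for sufficiently wide matrices. For affine pieces, one matrix–vector product suffices, together with work on individual rows and columns.

Algorithm 1 is not claimed to be efficient, and the exponent $30+8\zeta$ has not been optimized. We do not know whether the constant in Proposition 1 is attained when $d=n$.

## Appendix

### A. Proof of lemmas

**Proof (Lemma 1).** Put $\Delta=(\log n)^5$. Start with $S_0=\emptyset$ and proceed in rounds.

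In a round, let $u_i$, $i\notin S_0$, be the current normalized projections, and let $M=\sum_iu_iu_i^\top+\Delta I$. Apply (F6) to $w_i=M^{-1/2}u_i$ with $\rho=(\log n)^{-3}$. Together with Markov's inequality, this gives a set $L$ with $|L|\le2\rho n$ for which the conclusion of (F6) holds. Every $v$ orthogonal to $\{u_i:i\in L\}$ then satisfies $\sum_i\langle u_i,v\rangle^2\le\frac12v^\top Mv$, that is,

$$\sum_i\langle u_i,v\rangle^2\le\Delta\|v\|^2.\tag{5}$$

Add $L$ to $S_0$. Call $i\notin S_0$ *short* if the projection of $u_i$ onto the new $E^\perp$ has norm below $1/2$. If at most $n/\sqrt{\log n}$ indices are short, stop, and let $S_1$ consist of $S_0$ and the short indices. Renormalizing the other projections costs at most a factor 4 in (5), which gives the claimed inequality. Otherwise begin another round.

While $i\notin S_0$, the distance from $b_i$ to $E$ lies in $[n^{-C/2},n^{C/2}]$. It at least halves whenever $i$ is short, so each index is short $O(\log n)$ times. There are therefore $O((\log n)^{3/2})$ rounds, and $|S_1|=o(n)$. ∎

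**Proof (Lemma 2).** Write $\Sigma=BB^\top$, where $B$ is square with rows $b_i$. Under $Q$ we have $y^1=\sqrt\vartheta B\xi^1$ and $y^2=\sqrt{1-\vartheta}B\xi^2$ for independent standard Gaussians $\xi^1,\xi^2$. Put

$$\xi=\sqrt\vartheta\,\xi^1+\sqrt{1-\vartheta}\,\xi^2,\qquad \xi'=\sqrt{1-\vartheta}\,\xi^1-\sqrt\vartheta\,\xi^2,\qquad V(\xi)=\phi(B\xi).$$

Under $\nu$, the vector $\xi$ has law $\nu_\xi\propto e^{-V}\mathcal N$. The variable $t-V(\xi)$ is standard exponential, $\xi'$ is standard Gaussian, and these three are independent.

Take $S_0,S_1,E,u_i$ from Lemma 1, and write $\xi=\xi_E+\xi_\perp$. Given $(t,\xi_E)$, the law $\nu'$ of $\xi_\perp$ is a standard Gaussian on $E^\perp$ conditioned on a convex set. Let $m$ be its mean. For $i\notin S_1$, the constraint $\phi_i(\langle b_i,\xi\rangle)\le t$ has the form $\langle u_i,\xi\rangle\in I_i$ for an interval $I_i$. Let $\tau_i$ be the distance from $\langle u_i,m\rangle$ to the complement of $I_i$.

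*Step 1: most constraints are far from the conditional mean.* Let $\mu=\mathbb E_\nu\xi$ and $\mathcal N_\mu=\mathcal N(\mu,I)$. The log-density of $\nu_\xi$ relative to $\mathcal N_\mu$ is $-V$ plus an affine function, and the two laws have the same mean. Hence, by Jensen's inequality,

$$\begin{aligned}\mathrm{KL}(\nu_\xi\|\mathcal N_\mu)+\mathrm{KL}(\mathcal N_\mu\|\nu_\xi)&=\mathbb E_{\mathcal N_\mu}V-\mathbb E_\nu V\\&\le\mathbb E_{\mathcal N_\mu}V-V(\mu)\le\mathbb E_{g\sim\mathcal N}\|Bg\|_\infty\le2\lambda\sqrt{\log2n}.\end{aligned}$$

By (F4), $\mathrm{Var}_\nu(t)\le2\lambda^2+1$. The differential entropy of $t$ given $\xi$ is 1, so the mutual information $I(\xi;t)$ is $O(\log\lambda)$. Among Gaussians with identity covariance, the one with mean $m$ is closest to $\nu'$ in relative entropy. The chain rule therefore gives, for large $n$,

$$\mathbb E_\nu\mathrm{KL}(\nu'\|\mathcal N_m)\le\mathrm{KL}(\nu_\xi\|\mathcal N_\mu)+I(\xi;t)\le3\lambda\sqrt{\log n}.$$

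On the other hand, $\nu'$ is supported on the set where all constraints hold. By (F2) and Lemma 1,

$$\mathrm{KL}(\nu'\|\mathcal N_m)\ge-\log\mathcal N_m\big(\langle u_i,\cdot\rangle\in I_i\text{ for all } i\notin S_1\big)\ge\frac{1}{4(\log n)^5}\sum_{i\notin S_1}\bar\Phi(\tau_i).$$

Define $\tau>0$ by $e^{-\tau^2/2}=\lambda(\log n)^8/n$. Then $\bar\Phi(\tau)\ge c\lambda(\log n)^{15/2}/n$. The last two displays show that the expected number of $i\notin S_1$ with $\tau_i<\tau$ is $O(n/\log^2n)$.

*Step 2: the rule.* Put $r=(\log n)^{1/4}$ and

$$v_i^1=\langle u_i,\xi^1-\sqrt\vartheta\,m\rangle,\qquad v_i^2=\langle u_i,\xi^2-\sqrt{1-\vartheta}\,m\rangle.$$

Given $(t,\xi_E)$, both are centered 1-Lipschitz functions of $(\xi_\perp,\xi')$ under $\nu$, so (F4) applies to them. Define

$$S=S_1\cup\{i\notin S_1:\tau_i<\tau\text{ or }|v_i^1|>r\}.$$

If the convex set defining $\nu'$ is null, put $S=[n]$. Step 1 and (F4) give property 2.

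The set $S$ contains $S_0$ and depends only on $(t,y^1,y^2_{S_0})$. Call the set of points sharing $(y^1,y^2_S)$ with $y$ its *fiber*. Let $\Gamma_t$ be the union of the fibers on which $C_t$ has conditional $Q$-probability at least $1/2$. Property 1 follows.

*Step 3: the error.* Under $Q$, the vector $\xi^2$ is a standard Gaussian along each fiber. Let $H_t$ be the set of points of $C_t$ within distance 1 of the complement of $C_t$ in their fiber, with distance measured in $\xi^2$. Applying (F3) on each fiber gives $Q(\Gamma_t\triangle C_t)\le2Q(H_t)$.

A move within a fiber preserves $\xi_E$ and the constraints in $S$. It changes $\langle u_i,\xi\rangle$ by at most its length. So at any point of $H_t$, some $i\notin S$ has

$$\tau-1\le|\langle u_i,\xi-m\rangle|=\big|\sqrt\vartheta\,v_i^1+\sqrt{1-\vartheta}\,v_i^2\big|\le r+\sqrt{1-\vartheta}\,|v_i^2|.$$

By (F4) and a union bound,

$$\frac1Z\int e^{-t}Q(\Gamma_t\triangle C_t)\,dt\le2\,\nu(y\in H_t)\le4n\exp\Big(-\frac{(\tau-1-r)^2}{2(1-\vartheta)}\Big)=n^{1-\frac{1-\gamma}{1-\vartheta}+o(1)}.$$

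This is $o(\mathcal E)$ because $\vartheta>\theta$. ∎

**Proof (Lemma 3).** The entries of $A$ are at most $n^{-14-4\zeta}$ in absolute value, so $\sum_j(A_{ij}A_{i'j})^2\le\lambda^2n^{-28-8\zeta}$. By Hoeffding's inequality, $J$ fails to be good with probability at most $2n^2\exp(-2p^2n^6/\lambda^2)\le e^{-n^3}$.

Fix a good $J$. Under $P_J$ the $x_j$ are independent and symmetric, with exponential moments bounded in terms of $\vartheta$. Their variances are $\vartheta/p$ on $J$ and $(1-\vartheta)/(1-p)$ off $J$. Write

$$y=\sum_jx_jc_j+\eta,$$

where $\eta$ is the added Gaussian noise and $c_j\in\mathbb R^{2n}$ is column $j$ of $A$, placed in the first or second block.

For a Borel set $B$, put $H(w)=\mathbb P(w+\eta\in B)+e^{-n^4}$. A derivative of $H$ of order $k\le3$ in a unit direction $v$ equals $O(\delta^{-k})$ times the expectation of $\mathbf 1_B(w+\eta)$ against a degree-$k$ Hermite polynomial in a standard Gaussian $N$. Splitting this expectation at $|N|=2n^2$ gives

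$$|\partial_v^kH|\le\kappa^kH\quad(k=1,2,3),\qquad\kappa=O(n^2/\delta)=n^{3+\zeta+o(1)}.$$

In particular, $\log H$ is $\kappa$-Lipschitz.

The second-order Taylor remainder of $u\mapsto H(w+uc_j)$ is thus at most $(\kappa\|c_j\||u|)^3e^{\kappa\|c_j\||u|}H(w)$, and $\kappa\|c_j\|=o(1)$. Replacing $x_j$ by a centered Gaussian of the same variance changes $\mathbb EH(\sum_jx_jc_j)$ by a factor $1+O(\kappa^3\|c_j\|^3)$. These errors sum to

$$O\big(\kappa^3\max_j\|c_j\|\cdot n\lambda^2\big)\le n^{-3/2-\zeta+o(1)}=o(\delta).$$

The resulting Gaussian vector has covariance within $O(n^{-11-4\zeta})$, entrywise, of $\mathrm{diag}(\vartheta,1-\vartheta)\otimes(\Sigma-\delta^2I)$. Interpolate linearly between these two covariances. By Gaussian integration by parts, $\log\mathbb EH$ changes by $O(n^2\kappa^2n^{-11-4\zeta})=o(\delta)$.

We conclude that $|P_J(B)-Q(B)|\le o(\delta)(Q(B)+e^{-n^4})$, uniformly in $B$. Applying this to the two parts of $B$ on which $P_J-Q$ is positive and negative proves the lemma. ∎

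### B. Proof of propositions

**Proof (Proposition 1).** Write $A=\lambda U$, so that the rows of $U$ are unit vectors. In this proof $p=\Psi(\theta)$, and $q$ is its threshold in (2). Fix $0<\eta<p/5$. Put $\tau=\sqrt{2\log(n/\lambda)}$ and $r=(\log n)^{1/4}$.

*Step 1: a typical set.* By (F1),
$$\mathcal N(\|Ux\|_\infty\le\tau)\ge(1-\lambda/n)^n\ge e^{-2\lambda}.$$
Hence $\mathbb E_{\mathcal N}e^{-\lambda\|Ux\|_\infty}\ge e^{-\lambda(\tau+2)}$. It follows that

$$\pi(\|Ux\|_\infty>\tau+3)\le e^{-\lambda},\qquad \frac{d\pi}{d\mathcal N}\le e^{\lambda(\tau+2)}=e^{o(d)}.$$

Let $G(x)=d^{-1}\sum_j(q-x_j^2)_+$. Its Gaussian mean is $\bar G=q(1-p)-(1-\theta)$. Define

$$T=\{x:\|Ux\|_\infty\le\tau+3,\ \|x\|^2\le2d,\ G(x)\le\bar G+q\eta\}.$$

The last two conditions fail with Gaussian probability $e^{-\Omega(d)}$. So $\pi(T^c)\le2e^{-\lambda}$ for every $U$ and all large $n$.

*Step 2: cheap runs miss this set.* Call a run *cheap* if it reads at most $(p-5\eta)nd$ entries. Condition on the algorithm's randomness and on the entries read in a cheap run. The output $x$ is then fixed, and the unread signs are independent and uniform.

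If $\|x\|^2>3d$ or $G(x)>\bar G+2q\eta$, then $\mathrm{dist}(x,T)\ge r$, because $G$ is $2\sqrt{q/d}$-Lipschitz. Assume that neither holds.

At least $\eta n$ rows have at most $(p-4\eta)d$ entries read. For such a row $i$, let $L_i$ be the set of unread positions $j$ with $x_j^2\le3/\eta$. At most $\eta d$ positions violate this bound, so $|L_i|\ge(1-p+3\eta)d$. Since $x_j^2\ge q-(q-x_j^2)_+$,

$$3\ge\frac1d\sum_{j\in L_i}x_j^2\ge\frac{q|L_i|}{d}-G(x)\ge1-\theta+q\eta.$$

The sum $\sum_{j\in L_i}U_{ij}x_j$ has terms of size $O(d^{-1/2})$. By (F5), it exceeds $\tau+3+r$ with probability at least

$$n^{-\frac{1-\gamma}{1-\theta+q\eta}-o(1)}\ge n^{-1-\zeta+2c}$$

for some fixed $c>0$. This sum is symmetric and independent of the rest of the row. Therefore $|(Ux)_i|>\tau+3+r$ with at least the same probability.

The rows are conditionally independent. So in all cases $\mathrm{dist}(x,T)\ge r$ has conditional probability at least
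$$1-\exp(-n^{c-\zeta})\ge(1+n^{\zeta-c})^{-1}.$$

*Step 3: conclusion.* Averaging over $A$ and the algorithm's randomness gives

$$\mathbb P(\text{cheap})\le(1+n^{\zeta-c})\,\mathbb P(\mathrm{dist}(x,T)\ge r)\le(1+n^{\zeta-c})(\mathcal E+2e^{-\lambda})=\mathcal E+o(1).$$

The cost is thus at least $(1-\mathcal E-o(1))(p-5\eta)nd$, and $\eta$ is arbitrary.

For $W_2$ error $O(1)$, take $\zeta=0$. An optimal coupling gives $\mathbb P(\mathrm{dist}(x,T)\ge r)\le O(r^{-2})+2e^{-\lambda}$, so $\mathbb P(\text{cheap})=o(1)$. ∎

**Proof (Proposition 2).** Define the augmented target
$$\bar\pi(dt,dx,dy)=\bar Z^{-1}e^{-t}\mathbf 1_{C_t}(y)\,dt\,P(dx,dy).$$
Under $P$ we have $y^1+y^2=Ax+\delta g$, with $g$ standard Gaussian and independent of $x$. Since $\phi$ is 1-Lipschitz for $\|\cdot\|_\infty$, the $x$-marginal of $\bar\pi$ has density $1+O(\delta\sqrt{\log n})$ relative to $\pi$. It is therefore within $o(\mathcal E)$ of $\pi$.

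Under both $P$ and $Q$, the variable $\phi=\phi(y^1+y^2)$ is a $\sqrt2\lambda$-Lipschitz function of a standard Gaussian, with mean $O(\lambda\sqrt{\log n})$. Hence $Z,\bar Z\ge e^{-n^2}$ and $\mathbb Ee^{-2\phi}\le e^{n^2}$ for large $n$. The event $t<-n^3$ then has probability at most $e^{2n^2-n^3}$ under $\bar\pi$ and under $\nu$. By Cauchy–Schwarz and Lemma 3, $J$ is good under $\bar\pi$ except with probability $e^{-\Omega(n^3)}$.

Fix a good $J$, and consider these four measures on $\{t\ge-n^3\}$:

$$e^{-t}\mathbf 1_{C_t}Q,\qquad e^{-t}\mathbf 1_{\Gamma_t}Q,\qquad e^{-t}\mathbf 1_{\Gamma_t}P_J,\qquad e^{-t}\mathbf 1_{C_t}P_J.\tag{6}$$

By Lemma 2(3), Lemma 3 and $e^{n^3-n^4}=o(Z)$, any two of them differ by $o(\mathcal E)Z$ in variation norm. Each has mass $(1+o(\mathcal E))Z$.

Lemma 3 with $\Sigma=K+\delta^2I$ shows that the last measure also has mass $(1+o(\mathcal E))\bar Z$, uniformly over good $J$. So the law of $J$ under $\bar\pi$ is within $o(\mathcal E)$ of its law under $P$, which is the law used in step 1 of Algorithm 1.

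Step 3 draws from the second measure in (6), normalized. Replacing it by the third changes the output law by $o(\mathcal E)$. After this replacement, Lemma 2(1) shows that step 5 produces exactly the $x$-marginal of the normalized measure $e^{-t}\mathbf 1_{\Gamma_t}(y)\,dt\,P_J(dx,dy)$. Replacing $\Gamma_t$ by $C_t$ costs another $o(\mathcal E)$, and gives $\bar\pi$ conditioned on $J$ and on $t\ge-n^3$. Thus Algorithm 1 has error at most some $\mathcal E'=o(\mathcal E)$.

For good $J$, the law in step 3 is within $o(1)$ of $\nu$, so $\mathbb E|S|=o(n)$ by Lemma 2(2). The cost is at most
$$n\,\mathbb E|J|+d\,\mathbb E|S|=(\Psi(\vartheta)+o(1))\,nd.$$

Finally, with probability $\mathcal E-\mathcal E'$, output 0 without reading anything, and otherwise run Algorithm 1. The error is at most $\mathcal E$. Letting $\vartheta$ decrease to $\theta$ sufficiently slowly gives the stated cost. ∎

**Proof (Proposition 3).** Absolute values reduce to affine pieces by appending the rows $-a_i$, which needs no second product. Below, "polynomial" refers to $\lambda$, $\log n$ and $1/\mathcal E$.

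Let $\phi_\beta(y)=\beta\log\sum_ie^{(y_i-b_i)/\beta}$ with $\beta=\mathcal E/(2\log n)$, and let $\pi_\beta$ be the corresponding target. By [1, Proposition 1], $\mathrm{TV}(\pi,\pi_\beta)\le\mathcal E/4$.

*Step 1: a sketch.* Let $B$ consist of $m$ independent uniformly chosen columns of $A$, multiplied by $\sqrt{d/m}$, and put $K'=BB^\top$. The rows of $B$ have norm at most $\lambda$. By Hoeffding's inequality, $\kappa=\|K'-K\|_{\max}$ satisfies

$$\mathbb E\kappa=O\big(\lambda^2\sqrt{\log n/m}\big).\tag{7}$$

For $M\succeq0$, define

$$U_t^M(y)=-\log\mathbb E_{g\sim\mathcal N(0,M)}\exp\Big(-\phi_\beta\big(e^{-t}y+\sqrt{1-e^{-2t}}\,g\big)\Big).$$

This function is convex by Prékopa's theorem. Its gradient is $e^{-t}$ times the mean of the probability vector $\nabla\phi_\beta$ under the tilted law of $g$. Differentiating again gives $v^\top\nabla^2U_t^Mv\le\|v\|_\infty^2/\beta$.

We have $\sum_{i,j}|\partial_{ij}e^{-\phi_\beta}|\le(3/\beta)e^{-\phi_\beta}$, so Gaussian interpolation gives $|U_t^K-U_t^{K'}|\le2\kappa/\beta$ everywhere. Taylor's formula for this difference, at $\ell_\infty$-distance $\sqrt{8\kappa}$, bounds its gradient by $3\sqrt\kappa/\beta$ in $\ell_1$. Therefore

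$$\|\nabla U_t^K(y)-\nabla U_t^{K'}(y')\|_1\le\big(3\sqrt\kappa+\|y-y'\|_\infty\big)/\beta.\tag{8}$$

*Step 2: the flow.* The Ornstein–Uhlenbeck process started from $\pi_\beta$ has law $\mu_t\propto e^{-U_t^K(Ax)}\mathcal N$ at time $t$. These laws solve the continuity equation with velocity $v_t(x)=A^\top\nabla U_t^K(Ax)$. The field $v_t$ is monotone, $\lambda^2/\beta$-Lipschitz and bounded by $e^{-t}\lambda$. So the flow
$$\dot x_u=-v_{T-u}(x_u),\qquad 0\le u\le T,$$
is nonexpansive and carries $\mu_T$ to $\pi_\beta$.

For $T=\log(2\lambda/\mathcal E)$, the Gaussian log-Sobolev and Pinsker inequalities give $\mathrm{TV}(\mu_T,\mathcal N)\le\mathcal E/4$. We start from $\xi\sim\mathcal N$ and compute $A\xi$. This is the only full product.

*Step 3: discretization.* Take Euler steps of length $h$. Write the current iterate as $\xi+w$. Every velocity estimate below has norm at most $\lambda$, so $\|w\|\le\lambda T$.

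To estimate $Aw$ when $w\neq0$, draw $j$ with probability $|w_j|/\|w\|_1$ and multiply column $j$ by $\|w\|_1\mathrm{sign}(w_j)$. This estimate is unbiased, and by (3) its entries are at most $\lambda^2T$ in absolute value. Averaging polynomially many copies and adding $A\xi$ gives $y'$ for which $\mathbb E\|y'-A(\xi+w)\|_\infty$ is below any prescribed inverse polynomial.

To estimate the velocity, choose $t$ uniformly in the time interval of the step. The tilted law defining $\nabla U_t^{K'}(y')$ is the image under $B$ of a law on $\mathbb R^m$. Its potential is 1-strongly convex and $(1+\lambda^2/\beta)$-smooth, with minimizer within $\lambda$ of the origin. Langevin Monte Carlo samples it to inverse-polynomial total variation error in polynomially many steps of cost $O(nm)$ [25]. Draw $i$ from the resulting probability vector $\nabla\phi_\beta$ and return $e^{-t}a_i$. Average polynomially many independent copies.

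By (7) and (8), with $m$ polynomial, this average estimates the time average of $v_t(\xi+w)$ to any prescribed inverse-polynomial expected error. Freezing the position during a step adds at most $h^2\lambda^3/\beta$. Since the exact flow is nonexpansive, the errors of the steps add. With $h$ inverse polynomial, the final iterate is therefore within expected distance $\omega=\mathcal E^2/(16\lambda)$ of the exact flow from $\xi$. The work is $n+d$ times a polynomial.

*Step 4: total variation.* Apply the Ornstein–Uhlenbeck kernel for time $\sigma=(\mathcal E/4\lambda)^2$ to the final iterate. Its transition laws from $x$ and $x'$ are within $\|x-x'\|/\sqrt\sigma$ in total variation. So discretization contributes at most $\omega/\sqrt\sigma=\mathcal E/4$.

Ledoux's inequality [26] says that this kernel changes a function $F$ by at most $\sqrt{2\sigma}\,\|\nabla F\|_{L^1(\mathcal N)}$ in $L^1(\mathcal N)$. With $F=d\pi_\beta/d\mathcal N$, it gives $\mathrm{TV}(\mu_\sigma,\pi_\beta)\le\lambda\sqrt\sigma=\mathcal E/4$. The four errors sum to at most $\mathcal E$. ∎

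**Proof (Proposition 4).** The conjugate $\phi^*$ is infinite outside the unit $\ell_1$ ball. By Fenchel duality, the mode is $-A^\top z^*$, where $z^*$ minimizes $D(z)=\frac12z^\top Kz+\phi^*(z)$. If $z'$ minimizes the same expression with $K'\succeq0$ in place of $K$, then

$$\tfrac12\|A^\top(z'-z^*)\|^2\le D(z')-D(z^*)\le\|K'-K\|_{\max}.\tag{9}$$

1\) Use (7) with $m=\lceil\lambda^4\log^2n\rceil$, so that the right side of (9) has expectation $o(1)$. Estimate $A^\top z'$ by sampling $\lceil\lambda^2\log n\rceil$ rows with probabilities proportional to $|z'_i|$. The mean squared error of this estimate is at most $1/\log n$.

2\) Take $\phi_i(u)=u$ and the random sign matrix of Proposition 1. Since $d\ge n^5$, we have $\|K-\lambda^2I\|_{\max}=o(1)$ with probability $1-o(1)$. By (9) with $K'=\lambda^2I$, the mode is then within $o(1)$ of $-\bar a$, where $\bar a=n^{-1}\sum_ia_i$.

Fix $\eta>0$. Condition on a run that leaves at least $\eta nd$ entries unread and outputs $x$. Then
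$$\mathbb E\|x+\bar a\|^2\ge\eta\lambda^2/n\to\infty.$$
The norm $\|x+\bar a\|$ is a convex $\lambda/\sqrt{nd}$-Lipschitz function of the unread signs, so its variance is $o(1)$ by the convex Poincaré inequality [27]. Hence $\|x+\bar a\|>2$ with conditional probability $1-o(1)$. An algorithm that locates the mode therefore has such runs with probability $o(1)$. Since $\eta$ is arbitrary, its cost is $(1-o(1))\,nd$. ∎
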